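# Shared-Loss Federated Pruning: Tight Oracle Complexity and the Price of a Box Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Device-wise federated pruning trains masks and weights on the same loss, and is analyzed as a bilevel problem with a strongly convex lower level. We determine how far that analysis can be improved. We consider smooth problems whose two levels share their loss, with bounded-variance stochastic gradients, unrestricted dimension, large lower-level condition number $\kappa$, and small target accuracy $\epsilon$. If the mask parameters are unconstrained, finding an $\epsilon$-stationary point takes $\Theta(\kappa\epsilon^{-4})$ weight gradients. If they lie in a box and start at a vertex, it takes $\Theta(\kappa^2\epsilon^{-4})$. The lower bounds hold for all randomized algorithms. Our optimal unconstrained method ends with a phase of gradient *ascent*. In contrast, alternating local SGD with weight step size at most $1/L$ needs $\Omega(\kappa^2\epsilon^{-4})$ weight gradients even without constraints. Above an explicit heterogeneity threshold, we also determine the number of communication rounds up to an absolute constant.

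## 1. Introduction

Federated pruning must learn both which channels to keep and what weights to give them. Device-Wise Network Pruning (DWNP) [9] generates the masks with a hypernetwork and updates its parameters $\theta$ once every $r_{\rm HN}$ updates of the weights $W$. It states a rate of $O((bNK_{\rm HN})^{-1/2})$ for the squared hypergradient, with batch size $b$, $N$ devices and $K_{\rm HN}$ hypernetwork steps.

The bilevel problem of DWNP is unusual. Its upper objective is the training loss on a subset of the training data, plus a FLOPs penalty that depends only on $\theta$. When the subset is the whole training set, the two levels share their loss. The indirect gradient, which DWNP discards, then vanishes at the optimal weights. This is the most favorable case for the method, and the known hard instances for bilevel optimization do not belong to it.

We show that this case is still polynomially harder in $\kappa$ than single-level optimization, by an amount that depends on the feasible set of $\theta$. Hypernetwork parameters range over $\mathbb R^d$. Relaxed pruning indicators range over $[0,1]^d$ and start at a vertex, the unpruned network. For $L$-smooth losses with initial gap $\Delta$ and variance $\sigma^2$, in the model of Section 3.2 with $\kappa$ large and $\epsilon$ small, our contributions are:

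- **Box constraints.** The optimal number of weight gradients is $\Theta(\kappa^2L\Delta\sigma^2/\epsilon^4)$.
- **No constraints.** The optimal number is $\Theta(\kappa L\Delta\sigma^2/\epsilon^4)$, attained by descending and then ascending.
- **Alternating SGD.** The scheme analyzed in [9] loses a factor of $\kappa$ against this optimum, for every update schedule and every weight step size up to $1/L$.
- **Communication.** We give matching bounds on the number of rounds, including the logarithmic factor, when heterogeneity exceeds an explicit threshold.

## 2. Related Works

**Bilevel Optimization.** Chen, Ji and Zhang [6] prove lower bounds of order $\kappa^{5/2}\epsilon^{-2}$ with exact gradients and $\kappa^{9/2}\epsilon^{-4}$ with stochastic gradients. Gu, Wu and Yang [10] prove a stochastic bound of order $\kappa^8\epsilon^{-6}$. These instances use different losses at the two levels.

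**Shared-Loss Problems.** Sharing the loss is advocated for architecture search in [13], and inexact gradient descent on a partially minimized function is analyzed in [1]. The best stochastic lower bound we know for this class is the single-level bound $\Omega(L\Delta\sigma^2/\epsilon^4)$ of [2]. We raise it by factors $\kappa$ and $\kappa^2$ and match both.

**Minimax Optimization.** The closest results concern inner *maximization*. SAPD+ [19] needs $O(\kappa\epsilon^{-4})$ samples for Moreau-envelope stationarity. This is optimal among zero-respecting methods [17, 20]; see also [16]. Negating the objective does not transfer these results, because it turns a lower bound on the value function into an upper bound. Our unconstrained hard instance hides an inner gradient of size $\epsilon/\sqrt\kappa$, as in [20]. Our box instance hides one of size $\epsilon/\kappa$. We know of no counterpart to this separation.

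**Techniques.** We use zero-chains and soft projection [5], Bernoulli hiding and smooth progress gates [2], nested chains [12, 18], and the odd–even split across devices [3]. An oracle that randomizes the residual of a truncated instance appears in [16]. The ascent phase mirrors the Moreau-envelope argument for weakly convex functions [7]. Our weight solvers combine acceleration under noise [4, 14], local Moreau envelopes [8], and a local phase followed by a global one [11].

## 3. Method

### 3.1. Notations

Norms are Euclidean, and $c,C>0$ are absolute constants that may change between statements. The feasible set $\mathcal X\subseteq\mathbb R^d$ is closed, convex and contains $0$. The projection onto it is $\Pi$. We write

$$\kappa=\frac L\mu,\qquad T=\frac{L\Delta}{\epsilon^2},\qquad \omega=\begin{cases}1&\text{in the free case, }\mathcal X=\mathbb R^d,\\ \kappa&\text{in the box case, }\mathcal X=[0,1]^d.\end{cases}$$

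### 3.2. Federated Learning Setting

Device $n$ has an objective $F_n(\theta,W)$, its loss plus the FLOPs penalty. Adding that penalty to the lower level does not change the optimal weights $W_\theta$. The shared-loss problem is therefore

$$\min_{\theta\in\mathcal X}h(\theta),\qquad h(\theta)=\min_W F(\theta,W),\qquad F=\frac1N\sum_{n=1}^NF_n. \tag{1}$$

We use the assumptions of [9], reading "$L$-Lipschitz" as Lipschitz continuity of the gradient, and we make the initial gap explicit.

- **(A1)** Each $\nabla F_n$ is $L$-Lipschitz, each $F_n(\theta,\cdot)$ is $\mu$-strongly convex, and $F(0,0)-\inf_{\mathcal X}h\le\Delta$.
- **(A2)** A $W$-query or $\theta$-query on device $n$ returns a fresh unbiased estimate of $\nabla_WF_n$ or $\nabla_\theta F_n$, with variance at most $\sigma^2$.
- **(A3)** $\|\nabla F_n-\nabla F_{n'}\|\le\zeta$ everywhere, for all $n,n'$.

An algorithm runs in rounds, as in [15]. In each round the devices query their own oracles adaptively at arbitrary points, and then share everything they have seen. Shared randomness is allowed. The *budget* $(K_W,K_\theta,R)$ bounds the total numbers of $W$-queries, $\theta$-queries and rounds, whatever the answers are.

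A finite budget is *sufficient* if, in every dimension, some algorithm with that budget outputs $\hat\theta\in\mathcal X$ with $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\epsilon^2$ on every instance. Here

$$\mathcal G(\theta)=L\big(\theta-\Pi(\theta-\nabla h(\theta)/L)\big),$$

which equals $\nabla h(\theta)$ in the free case.

### 3.3. Why the Feasible Set Matters

An example shows the mechanism. In units where $L$ and $\epsilon$ are of order one, take

$$F(x,y)=\tfrac\mu2(y-1)^2-xy,\qquad h(x)=-x-\frac{x^2}{2\mu}.$$

At the origin $h'(0)=-1$, but $\|\nabla F\|=\mu$. Noise can conceal this signal for about $\kappa^2\sigma^2$ queries. Our box instance links about $T$ such obstacles.

However, $h$ has a stationary point at $x=-\mu$, just behind the origin. A box can exclude it, and a descent method moves away from it. An unconstrained algorithm can climb to it and stop.

This happens in general. Since $h\le F(\cdot,W)$, roughly optimal weights give a quadratic upper bound that nearly touches $h$. Hence $h$ minus a proximal term has a nearby maximizer, and that maximizer is nearly stationary for $h$.

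### 3.4. Descend, Then Ascend

Let $e(\theta,W)=F(\theta,W)-h(\theta)$ and $\epsilon_0=\epsilon/25$. We use two subroutines.

- $\mathrm{Grad}(\theta,W)$ averages $\lceil\sigma^2/(N\epsilon_0^2)\rceil$ $\theta$-queries per device, so its variance is at most $\epsilon_0^2$.
- $\mathrm{Solve}(\theta,W;q,v)$ returns $W'$ with $\mathbb E\,e(\theta,W')\le q\,\mathbb E\,e(\theta,W)+v$. Appendix A.1 gives two implementations.

**Algorithm 1: Descend, then ascend**

1. Set $\theta_0=0$, $W_0=0$ and $T_0=\lceil L\Delta/\epsilon_0^2\rceil$. For $0\le t<T_0$, set
$$W_{t+1}=\mathrm{Solve}\Big(\theta_t,W_t;\tfrac1{1+\omega},\tfrac{\epsilon_0^2}{(1+\omega)L}\Big),\qquad \theta_{t+1}=\Pi\big(\theta_t-\mathrm{Grad}(\theta_t,W_{t+1})/L\big).$$
2. Let $(\theta^\circ,W^\circ)=(\theta_t,W_{t+1})$ for a uniformly random $t<T_0$. In the box case, return $\theta^\circ$.
3. In the free case, set $z_0=\theta^\circ$. For $0\le j<\lceil\kappa\rceil$, set
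$$W'_j=\mathrm{Solve}\Big(z_j,W^\circ;\tfrac1{116\kappa^3},\tfrac{\epsilon_0^2}{\kappa L}\Big),\qquad z_{j+1}=z_j+\frac{\mathrm{Grad}(z_j,W'_j)-2L(z_j-\theta^\circ)}{4\kappa L}.$$
Return $z_j$ for a uniformly random $j<\lceil\kappa\rceil$.

### 3.5. Theoretical Guarantees

Define
$$R_\star=T\sqrt\kappa\,\log\big(1+\sqrt\omega\,\min\{1,\zeta/\epsilon\}\big).$$

**Theorem 3.1.** *Assume (A1)–(A3), with $N\ge2$, $\sigma,\zeta>0$, $\kappa\ge C$ and $T\ge\kappa^2$. In the box case, also assume $\epsilon\le cL$.*

*(a) Every sufficient budget satisfies*
$$K_W\ge cT\Big(\sqrt\kappa\log(1+\omega)+\frac{\omega\kappa\sigma^2}{\epsilon^2}\Big),\qquad K_\theta\ge cT\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).$$
*If $\zeta\ge C\epsilon/\sqrt{\omega\kappa}$, it also satisfies $R\ge cR_\star$.*

*(b) Algorithm 1 achieves $\mathbb E\|\mathcal G(\hat\theta)\|^2\le\epsilon^2$ with $O(T\sqrt\kappa\log(1+\omega))$ rounds and*
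$$K_W\le CT\Big(N\sqrt\kappa\log(1+\omega)+\frac{\omega\kappa\sigma^2}{\epsilon^2}\Big),\qquad K_\theta\le CT\Big(N+\frac{\sigma^2}{\epsilon^2}\Big).$$
*With a larger, dimension-independent $K_W$, it needs only $O(T+R_\star)$ rounds. The box guarantees hold for every closed convex $\mathcal X\ni0$.*

The query bounds match when $\sigma^2\ge N\epsilon^2$ or $N=O(1)$. The round bounds match whenever the lower bound applies. If also $\zeta\ge\epsilon$, a single run attains all three.

By *alternating local SGD* we mean any method that starts at $(0,0)$ and follows a fixed schedule of three operations:

- local mini-batch SGD steps on $W$, with step size in $[0,1/L]$;
- local mini-batch SGD steps on $\theta$, with any nonnegative step size;
- averaging of $W$ or $\theta$ across devices.

This includes the scheme analyzed in Appendix A of [9], for all batch sizes and update intervals.

**Theorem 3.2.** *Let $\kappa,T\ge C$ and $\sigma>0$. There is a free instance of (A1)–(A3), with identical devices and exact $\theta$-gradients, with the following property. If alternating local SGD makes at most $cT\kappa^2\sigma^2/\epsilon^2$ $W$-queries, then with probability at least $3/4$ every convex combination of its $\theta$-iterates has $\|\nabla h\|\ge4\epsilon$.*

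## 4. Comparison with DWNP

| Setting | $W$-queries | $\theta$-queries | Rounds |
|---|---|---|---|
| Free, best algorithm | $\Theta(\kappa T\sigma^2/\epsilon^2)$ | $\Theta(T\sigma^2/\epsilon^2)$ | $\Theta(T\sqrt\kappa)$ |
| Box, best algorithm | $\Theta(\kappa^2T\sigma^2/\epsilon^2)$ | $\Theta(T\sigma^2/\epsilon^2)$ | $\Theta(T\sqrt\kappa\log\kappa)$ |
| Free, alternating local SGD | $\Omega(\kappa^2T\sigma^2/\epsilon^2)$ | – | – |

Table 1. Complexities under the hypotheses of Theorem 3.1, for $\sigma^2\ge N\epsilon^2$ and $\zeta\ge\epsilon$.

**Update Ratio.** A method that uses the optimal order of hypernetwork samples needs order $\kappa$ weight samples per hypernetwork sample in the free case, and order $\kappa^2$ in the box case. These ratios also suffice. This gives a worst-case reason to update the hypernetwork rarely.

**The Explicit Rate.** Theorem A.7 of [9] bounds the average squared hypergradient by $(2L\Delta\sigma^2/(bNK_{\rm HN}))^{1/2}$, plus a term of the same order in $bNK_{\rm HN}$ that does not grow with $\Delta$. The run makes $bNr_{\rm HN}K_{\rm HN}$ weight queries. Solving for $\epsilon$ in Theorem 3.2 gives, for large $K_{\rm HN}$, a worst-case error of at least
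$$\frac{c\kappa}{\sqrt{r_{\rm HN}}}\Big(\frac{L\Delta\sigma^2}{bNK_{\rm HN}}\Big)^{1/2}.$$
So for large $\Delta$, that explicit bound fails when $r_{\rm HN}\le c\kappa^2$. By Theorem 3.1, no algorithm with the same sample budget attains it when $r_{\rm HN}\le c\kappa$.

**Scope.** The lower bounds also apply to the larger class in [9], whose levels may differ. The upper bounds need the shared loss. The hard instances are high-dimensional functions with general bounded-variance oracles, not convolutional networks. The ascent phase improves stationarity and need not lower the loss.

## 5. Conclusion

For small $\epsilon$, we determined the query and round complexity of the shared-loss problem behind device-wise pruning. A box constraint costs a factor of $\kappa$ in weight samples, and alternating local SGD pays this factor even without the constraint. We leave open the free case with $T<\kappa^2$, and the joint trade-off between samples and rounds when $\zeta\ll\epsilon$.

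## A. Proof of the Upper Bounds

We use standard consequences of (A1). The map $\theta\mapsto W_\theta$ is $\kappa$-Lipschitz, and $\nabla h(\theta)=\nabla_\theta F(\theta,W_\theta)$ is $2\kappa L$-Lipschitz. Moreover,

$$\tfrac\mu2\|W-W_\theta\|^2\le e(\theta,W)\le\tfrac L2\|W-W_\theta\|^2,\qquad \|\nabla h(\theta)-\nabla_\theta F(\theta,W)\|^2\le2\kappa L\,e(\theta,W). \tag{2}$$

Smoothness and $\|\nabla_WF\|^2\le2Le$ give

$$e(\theta,W')\le2e(\theta,W)+L\|W'-W\|^2. \tag{3}$$

### A.1. Useful Lemmas

The first lemma is the usual potential argument for Nesterov's method.

**Lemma A.1.** *Let $f$ be $L'$-smooth and $\mu'$-strongly convex with minimizer $X^*$, and put $a=\sqrt{\mu'/L'}$. Consider the step*
$$Y=\frac{X+aZ}{1+a},\quad G=\nabla f(Y)+\delta,\quad X^+=Y-\frac G{L'},\quad Z^+=(1-a)Z+aY-\frac{aG}{\mu'}.$$
*Let $\mathcal E=f(X)-f(X^*)+\frac{\mu'}2\|Z-X^*\|^2$. Then $\mathcal E^+\le(1-\frac a2)\mathcal E+3\|\delta\|^2/(aL')$. If $\delta$ has conditional mean zero, then $\mathbb E\mathcal E^+\le(1-a)\mathbb E\mathcal E+\mathbb E\|\delta\|^2/L'$.*

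*Proof.* Use the subscript $0$ for the step with $\delta=0$, and put $g=\nabla f(Y)$. We have $f(X_0^+)\le f(Y)-\|g\|^2/(2L')$. Expand $\|Z_0^+-X^*\|^2$, using convexity of the squared norm and $a(Z-Y)=Y-X$. This gives
$$\begin{aligned}\mathcal E_0^+\le{}&(1-a)\big[f(Y)+\langle g,X-Y\rangle+\tfrac{\mu'}2\|Z-X^*\|^2\big]\\&+a\big[f(Y)+\langle g,X^*-Y\rangle+\tfrac{\mu'}2\|Y-X^*\|^2\big]-f(X^*)\le(1-a)\mathcal E.\end{aligned}$$
For general $\delta$, smoothness gives
$$\mathcal E^+\le\mathcal E_0^+-\big\langle\nabla f(X_0^+)/L'+a(Z_0^+-X^*),\,\delta\big\rangle+\|\delta\|^2/L'.$$
The second claim follows. The inner product has absolute value at most $2\sqrt{\mathcal E_0^+/L'}\,\|\delta\|\le\frac a2\mathcal E_0^++2\|\delta\|^2/(aL')$, which gives the first. ∎

**Lemma A.2.** *For $0<q\le1/2$, Solve can be implemented with $k=\lceil\sqrt\kappa\log(2/q)\rceil$ rounds and at most $Nk+4\sigma^2/(\mu v)$ $W$-queries.*

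*Proof.* Apply Lemma A.1 to $F(\theta,\cdot)$, starting from $X=Z=W$, so that $\mathcal E\le2e(\theta,W)$. For $0\le i<k$, in the step followed by $i$ further steps, choose equal local batches so that the averaged gradient has variance at most
$$\sigma_i^2=\tfrac12Lva\,(1-a/2)^{-i}.$$
Since $1-a\le(1-a/2)^2$, the accumulated noise is $\sum_i(1-a)^i\sigma_i^2/L\le v$. The initial term is at most $q\,\mathbb Ee(\theta,W)$. The number of queries is at most $\sum_i(N+\sigma^2/\sigma_i^2)\le Nk+4\sigma^2/(\mu v)$. ∎

**Lemma A.3.** *Given an upper bound on $\mathbb E\,e(\theta,W)$, one can find $W'$ with $\mathbb E\,e(\theta,W')\le v$ in $O\big(1+\sqrt\kappa\log(1+\zeta/\sqrt{Lv})\big)$ rounds. The number of queries depends only on that bound, $v$ and the problem parameters.*

*Proof.* Write $g_n=F_n(\theta,\cdot)$ and $g=F(\theta,\cdot)$, and suppress $\theta$ in $e$.

*Local solves.* A device can run Lemma A.2 alone on $g_n+\frac\tau2\|\cdot-Y\|^2$, for $\tau\ge0$. Starting at $Y$, its initial gap is at most $(L\|Y-W_\theta\|+\zeta)^2/(2\mu)$. Given a bound on $\mathbb E\|Y-W_\theta\|^2$, it therefore finds the minimizer $P_n(Y)$ to any prescribed mean-square accuracy, with a dimension-independent number of queries.

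*Initialization.* At the minimizer of $g_1$ we have $\|\nabla g\|\le\zeta$, hence $e\le\zeta^2/(2\mu)$. By (3), one round gives $\mathbb Ee\le2\zeta^2/\mu$.

*Halving.* Suppose $\mathbb Ee\le2u$ with $u\le\zeta^2/\mu$. Put $\tau=4\zeta^2/u$ and
$$M(Y)=\frac1N\sum_n\Big[g_n(P_n(Y))+\frac\tau2\|P_n(Y)-Y\|^2\Big],\qquad \bar P=\frac1N\sum_nP_n.$$
This average of Moreau envelopes is $\tau$-smooth and $\mu/2$-strongly convex. It satisfies $M\le g$ and $\nabla M(Y)=\tau(Y-\bar P(Y))$. By convexity, (A3) and $\sum_n(\bar P-P_n)=0$,
$$g(\bar P)\le\frac1N\sum_n\big[g_n(P_n)+\zeta\|P_n-\bar P\|\big]\le M(Y)+\frac{\zeta^2}{2\tau}=M(Y)+\frac u8.$$
The second inequality uses $\sum_n\|P_n-\bar P\|^2\le\sum_n\|P_n-Y\|^2$. Thus $\min g-u/8\le\min M\le\min g$.

The starting point has expected $M$-gap at most $17u/8$. With sufficiently accurate local solves, the first claim of Lemma A.1 reduces this gap to $u/8$ in $O(\zeta/\sqrt{\mu u})$ rounds. The moment bounds needed for these solves follow inductively from the bound on $\mathbb E\mathcal E$, strong convexity and $M(W_\theta)-\min M\le u/8$. At the final point $\mathbb Ee(\bar P)\le u/4$. One more round and (3) give $\mathbb Ee\le u$.

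*Total cost.* Halve until the bound is at most $\max\{v,\zeta^2/L\}$. The costs grow geometrically and total $O(1+\sqrt\kappa\min\{1,\zeta/\sqrt{Lv}\})$ rounds. If $v<\zeta^2/L$, finish with Lemma A.2, using the parameters $(Lv/(2\zeta^2),\,v/2)$. ∎

### A.2. Descent and Ascent Lemmas

Put $e_t=\mathbb E\,e(\theta_t,W_{t+1})$ and $\hat G_t=L(\theta_t-\theta_{t+1})$. Let $G_t$ be the output of Grad in step $t$.

**Lemma A.4.** *We have $\frac1{T_0}\sum_{t<T_0}\big(\omega Le_t+\frac14\mathbb E\|\hat G_t\|^2\big)\le3\epsilon_0^2$. Also $\mathbb E\,e(\theta_t,W_t)\le3\Delta$ for all $t<T_0$.*

*Proof.* The guarantee of Solve rearranges to $\mathbb Ee(\theta_t,W_t)\ge(1+\omega)e_t-\epsilon_0^2/L$. So the weight update lowers $\mathbb EF$ by at least $\omega e_t-\epsilon_0^2/L$.

The projection satisfies $\langle G_t,\hat G_t\rangle\ge\|\hat G_t\|^2$. By smoothness and Young's inequality, the $\theta$-update lowers $F$ by at least
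$$\frac1L\Big(\frac14\|\hat G_t\|^2-\|G_t-\nabla_\theta F(\theta_t,W_{t+1})\|^2\Big).$$
Summing gives the first claim. The partial sums give $\mathbb EF(\theta_t,W_t)-\inf_{\mathcal X}h\le\Delta+2t\epsilon_0^2/L\le3\Delta$. ∎

**Lemma A.5.** *In the free case, the output $\hat\theta$ of step 3 satisfies $\mathbb E\|\nabla h(\hat\theta)\|^2\le624\epsilon_0^2$.*

*Proof.* Put $e^\circ=e(\theta^\circ,W^\circ)$ and $g^\circ=\nabla_\theta F(\theta^\circ,W^\circ)$. Here $\hat G_t=G_t$ is unbiased. Lemma A.4 therefore gives $L\mathbb Ee^\circ\le3\epsilon_0^2$ and $\mathbb E[Le^\circ+\|g^\circ\|^2]\le12\epsilon_0^2$.

Let $U(z)=h(z)-L\|z-\theta^\circ\|^2$. Since $h(z)\le F(z,W^\circ)$,
$$U(z)-U(\theta^\circ)\le e^\circ+\langle g^\circ,z-\theta^\circ\rangle-\frac L2\|z-\theta^\circ\|^2\le e^\circ+\frac{\|g^\circ\|^2}L-\frac L4\|z-\theta^\circ\|^2. \tag{4}$$
Let $\delta_j=\mathrm{Grad}(z_j,W_j')-\nabla h(z_j)$. As $U$ is $4\kappa L$-smooth,
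$$U(z_{j+1})\ge U(z_j)+\frac{\|\nabla U(z_j)\|^2-\|\delta_j\|^2}{8\kappa L}.$$

We show by induction that $\mathbb E\|\delta_j\|^2\le4\epsilon_0^2$. Suppose this holds for all indices below $j$, where $j\le\lceil\kappa\rceil\le2\kappa$. Summing and applying (4) yields
$$\frac1{8\kappa}\sum_{i<j}\mathbb E\|\nabla U(z_i)\|^2+\frac{L^2}4\mathbb E\|z_j-\theta^\circ\|^2\le13\epsilon_0^2. \tag{5}$$
By (2) and the Lipschitz bound on $W_\theta$,
$$\mathbb Ee(z_j,W^\circ)\le2\kappa\,\mathbb Ee^\circ+L\kappa^2\,\mathbb E\|z_j-\theta^\circ\|^2\le58\kappa^2\epsilon_0^2/L. \tag{6}$$
Hence $\mathbb Ee(z_j,W'_j)\le3\epsilon_0^2/(2\kappa L)$, and (2) gives $\mathbb E\|\delta_j\|^2\le\epsilon_0^2+3\epsilon_0^2$. This closes the induction.

Finally, $\|\nabla h(z)\|^2\le2\|\nabla U(z)\|^2+8L^2\|z-\theta^\circ\|^2$. By (5), its expectation at the output is at most $(2\cdot104+8\cdot52)\epsilon_0^2$. ∎

### A.3. Proof of Theorem 3.1(b)

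Lemma A.5 proves correctness in the free case. With $\omega=\kappa$ and any $\mathcal X$, nonexpansiveness of $\Pi$ and (2) give
$$\mathbb E\|\mathcal G(\theta_t)\|^2\le2\mathbb E\|\hat G_t\|^2+4\kappa Le_t+2\epsilon_0^2.$$
By Lemma A.4, the average is at most $26\epsilon_0^2\le\epsilon^2$.

With Lemma A.2, a descent step costs $O(\sqrt\kappa\log(1+\omega))$ rounds, $O(N\sqrt\kappa\log(1+\omega)+\omega\kappa\sigma^2/\epsilon^2)$ $W$-queries, and $O(N+\sigma^2/\epsilon^2)$ $\theta$-queries. There are $O(T)$ such steps. Each of the $\lceil\kappa\rceil$ ascent steps has these costs with $\omega$ replaced by $\kappa$. Since $T\ge\kappa^2$, the descent phase dominates.

For $\zeta\ge\epsilon$ this already gives $O(R_\star)$ rounds. For $\zeta<\epsilon$, use Lemma A.3, with the starting bounds from Lemma A.4 and (6). The descent phase takes $O(T+R_\star)$ rounds. The ascent phase takes $O(\kappa+\kappa^{3/2}\log(1+\sqrt\kappa\zeta/\epsilon))$ rounds. This is again dominated, because $\log(1+\sqrt\kappa s)\le\sqrt\kappa\log(1+s)$. ∎

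## B. Proof of the Lower Bounds

We work in normalized units and rescale in Section B.4.

### B.1. The Chain

Fix $\lambda\in(0,1/16]$. Let $\bar\omega=1$ in the free case and $\bar\omega=1/\lambda$ in the box case. Take integers $I,m,\ell\ge1$ and a number $E>0$ such that

$$\lambda\ell^2\le1,\qquad E\le16,\qquad\sqrt{\bar\omega E}\,(1-1/\ell)^{m-1}\ge2. \tag{7}$$

We require either $m=\ell=1$, with the convention $0^0=1$, or $m\ge3$ and $\ell\ge4$. Put $\alpha=\sqrt{\lambda\ell E}\le4$ and $\nu=\sqrt{\lambda\bar\omega}\le1$. The variables are $x\in\mathbb R^I$ and $y=(y^1,\dots,y^I)$, with $y^i\in\mathbb R^m$. All auxiliary functions below are $C^\infty$.

**Coupling.** Fix an odd nondecreasing $\psi$ that is concave on $[0,\infty)$, equals $t$ on $[-16,16]$, and is constant on $[17,\infty)$. Then $|\psi|\le17$. The function $B(t)=|t-\psi(t)|$ vanishes on $[-16,16]$ and satisfies $B''=|\psi''|$. Consequently,

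$$t\mapsto17B(t)-s\psi(t)\ \text{ is convex whenever }|s|\le17. \tag{8}$$

Fix $\Gamma:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define the gates
$$d_i(x)=\sum_{j<i}(1-\Gamma(x_j))^2+\Gamma(x_i)^2,\qquad w_i(x)=1-\Gamma(10d_i(x)).$$
The support of $w_i$ lies in $\{d_i\le1/5\}$, and these closed sets are disjoint. We have $\|\nabla d_i\|\le C\sqrt{d_i}$, and $\nabla^2d_i$ is diagonal and bounded. Therefore
$$\Psi(x,y)=\sum_iw_i(x)\big[\psi(\alpha y_1^i)+\psi(x_i)\psi(\nu y_m^i)\big]$$
has its value, gradient and Hessian bounded by an absolute constant $C_1$.

Fix a nonincreasing $\varphi$ with $\varphi(0)=\varphi'(0)=0$, with $\varphi'=-C_1-1$ on $(-\infty,-1]\cup[1,2]$, and with $\varphi'=0$ on $[3,\infty)$.

**Edges.** Put $p_j^i=y_j^i$ for $j<m$, and $p_m^i=y_m^i/\sqrt\ell$. Edge $j$ of block $i$, for $1\le j<m$, has the value $\sqrt{\lambda\ell(\ell-1)}\,(p_j^i-p_{j+1}^i)$. Let $A_{\rm odd}y$ and $A_{\rm even}y$ list these values over all blocks, for odd and even $j$ respectively. Each of these maps has norm at most $\ell\sqrt{2\lambda}$.

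Choose $H$ with $H(t)=t^2/2$ on $[0,\sqrt E]$, $0\le H''\le1$ and $H'\le2\sqrt E$. Set $Q_{\rm odd}(y)=H(\|A_{\rm odd}y\|)$, and define $Q_{\rm even}$ likewise. Both are convex and $2$-smooth, with gradient norm at most $2\ell\sqrt{2\lambda E}$. We distribute them in one of two ways:

- *Identical:* every device has $Q_n=Q_{\rm odd}+Q_{\rm even}$.
- *Split:* odd devices have $Q_n=\frac N{\lceil N/2\rceil}Q_{\rm odd}$, and even devices have $Q_n=\frac N{\lfloor N/2\rfloor}Q_{\rm even}$.

Finally, define
$$\Phi_n(x,y)=\sum_i\varphi(x_i)-\Psi(x,y)+17\sum_i\big[B(\alpha y_1^i)+B(\nu y_m^i)\big]+Q_n(y).$$
The average $\Phi$ is the same in both versions. By (8), $\Phi_n$ is convex in $y$. Moreover,
$$\Phi_n(0,0)=0,\qquad\Phi_n\ge-CI,\qquad\|\nabla^2\Phi_n\|\le C,\qquad\|\nabla\Phi_n\|\le J:=C\sqrt I,$$
where we take $J\ge1$. The heterogeneity is zero in the identical version and at most $15\ell\sqrt{\lambda E}$ in the split version.

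Order the $D=I(m+1)$ coordinates as
$$\xi=(y_1^1,\dots,y_m^1,x_1,\ y_1^2,\dots,y_m^2,x_2,\ \dots,\ x_I).$$

**Lemma B.1.** *If $\xi$ vanishes after position $k$, then $\nabla\Phi_n(\xi)$ vanishes after position $k+1$. Its entry at position $k+1$:*

1. *has absolute value at most $17$ if that position is some $x_i$;*
2. *has absolute value at most $\alpha$ if $m=1$ and that position is some $y_1^i$;*
3. *is zero in the split version if that position is $y_{j+1}^i$, with $j\ge1$ and $j\not\equiv n\pmod2$.*

*Proof.* Consider any position after $k$. It and all later coordinates are zero.

If the position is $x_i$, the derivative is $-w_i(x)\psi(\nu y_m^i)$. If it is $y_1^i$, the derivative is $-\alpha w_i(x)$, and for $i\ge2$ the gate vanishes when $x_{i-1}=0$. If it is $y_{j+1}^i$, only edge $j$ contributes, and it contributes a multiple of $y_j^i$.

In each case the derivative vanishes when the preceding coordinate is zero. The same formulas give claims 1–3. ∎

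Let $h_0(x)=\min_y\{\Phi(x,y)+\frac\lambda2\|y\|^2\}$.

**Lemma B.2.** *Suppose $x_I<1$, and either $\bar\omega=1$ or $x\ge0$. Then some index $i$ satisfies $x_i\le2$ and $\partial_ih_0(x)\le-1$.*

*Proof.* If some $x_i$ lies in $(-\infty,-1]\cup[1,2]$, the choice of $\varphi$ proves the claim. Otherwise let $i$ be the first index with $|x_i|<1$. All earlier coordinates exceed $2$. Near $x$, we then have $w_i=1$ and all other gates vanish. Let $y^*$ be the inner minimizer and put $z^*=\nu(y^*)_m^i$. Since
$$\partial_ih_0(x)=\varphi'(x_i)-\psi(z^*),$$
it suffices to prove $z^*\ge1$.

Write the inner objective as $P(y)+f(\nu y_m^i)$, where $f(z)=17B(z)-x_i\psi(z)$. By (8), $f$ is convex and $P$ is $\lambda$-strongly convex.

To minimize $P$, consider the following quadratic in block $i$:
$$-\alpha p_1+\frac{\lambda\ell(\ell-1)}2\sum_{j<m}(p_j-p_{j+1})^2+\frac\lambda2\Big(\sum_{j<m}p_j^2+\ell p_m^2\Big).$$
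Take $p_j=\frac\alpha{\lambda\ell}(1-1/\ell)^{j-1}$. Then $\lambda\ell(\ell-1)(p_j-p_{j+1})=\lambda\ell p_{j+1}$, and substitution shows that every partial derivative vanishes. Let $y^0$ be this point, with all other blocks zero. Pairing the stationarity equations with $p$ gives
$$\|A_{\rm odd}y^0\|^2+\|A_{\rm even}y^0\|^2+\lambda\|y^0\|^2=\alpha p_1=E\le16.$$
So at $y^0$, the functions $H$ and $\psi$ in $P$ are evaluated in their quadratic and linear ranges, and $B'=0$. Hence $\nabla P(y^0)=0$. By (7),
$$z^0:=\nu(y^0)_m^i=\sqrt{\bar\omega E}\,(1-1/\ell)^{m-1}\ge2.$$

Suppose $z^*<1$. Then $f'(z^*)\le f'(1)=-x_i$. Strong convexity and optimality of $y^*$ give
$$\frac{(z^0-z^*)^2}{\bar\omega}\le\lambda\|y^*-y^0\|^2\le\langle\nabla P(y^*),y^*-y^0\rangle=f'(z^*)(z^0-z^*).$$
Thus $1<z^0-z^*\le-\bar\omega x_i$. This is impossible if $\bar\omega=1$, and also if $x_i\ge0$. ∎

This last step is where the constraint enters. It permits the coupling $\nu=1$ in place of $\nu=\sqrt\lambda$.

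### B.2. Hiding the Chain

Rotations do not preserve the box, so we hide the chain in random coordinates. Let $\theta,W\in\mathbb R^d$. Independently and uniformly choose distinct *host* coordinates in $\theta$ for the entries of $x$, and in $W$ for the entries of $y$.

Let $\rho(v)=r\psi(\|v\|/r)\,v/\|v\|$. This map is the identity for $\|v\|\le16r$ and preserves the nonnegative orthant. It has norm at most $17r$, first derivative of norm at most $1$, and second derivative of norm at most $C/r$. Choose $r\ge J/\lambda$ so large that $CJ/r\le\lambda/2$.

Let $\xi(\theta,W)=(x(\theta),y(W))$ consist of the host coordinates of $\rho(\theta)$ and $\rho(W)$. Define
$$F_n(\theta,W)=\Phi_n(\xi(\theta,W))+\frac\lambda2\|W\|^2+V(\theta),\qquad V(\theta)=\frac{(J+1)r}2B\Big(\frac{2\|\theta\|}r\Big).$$
The radial slope of $V$ lies in $[0,J+1]$. It is zero for $\|\theta\|\le8r$ and equals $J+1$ for $\|\theta\|\ge9r$.

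By the chain rule, $F_n$ is $\lambda/2$-strongly convex in $W$, and heterogeneity has not increased. Fix an absolute constant $\Lambda\ge1$ such that $F_n$, $\Phi_n$ and $\Phi_n+\frac\lambda2\|y\|^2$ are all $\Lambda$-smooth and at least $-\Lambda I$.

The minimizer defining $h_0(x)$ has norm at most $J/\lambda\le r$. Its embedding is therefore stationary for $F(\theta,\cdot)$, which gives $h(\theta)=h_0(x(\theta))+V(\theta)$.

**Lemma B.3.** *Let $\mathcal X=\mathbb R^d$ in the free case, and $\mathcal X=[0,b_0]^d$ with $b_0\ge3$ in the box case. Define $\mathcal G$ with $L=\Lambda$. If $\theta\in\mathcal X$ and $x_I(\theta)<1$, then $\|\mathcal G(\theta)\|\ge1/2$.*

*Proof.* Suppose $\|\theta\|<16r$, and take $i$ from Lemma B.2. The derivative of $h$ at the host of $x_i$ is at most $-1+2(J+1)/(8r)\le-1/2$. That coordinate is at most $2$, so it can increase by $1$ inside $\mathcal X$. The corresponding entry of $\mathcal G$ has absolute value at least $1/2$.

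Suppose $\|\theta\|\ge16r$, and put $g=\nabla h(\theta)$. Then $\langle g,\theta\rangle\ge\|\theta\|$ and $\|g\|\le2J+1\le\|\theta\|$. The projection inequality, tested at $0\in\mathcal X$, reads $\langle g-\mathcal G,\theta-\mathcal G/\Lambda\rangle\le0$. Hence
$$\|\theta\|\le\langle g,\theta\rangle\le\|\mathcal G\|(\|\theta\|+\|g\|)\le2\|\mathcal G\|\,\|\theta\|.\qquad∎$$

### B.3. The Oracle and the Progress Lemma

Fix a variance bound $\bar\sigma^2>0$ and a budget, and put $K=1+K_W+K_\theta$. For a threshold $\beta\in(0,1)$, let $k$ be the last position with $|\xi_k|>\beta$, or $0$ if there is none. Let $\bar\xi$ be $\xi$ with all later entries set to zero. By Lemma B.1,
$$\nabla\Phi_n(\xi)=u+u'+u'',$$
where $u+u'=\nabla\Phi_n(\bar\xi)$, the vector $u$ is supported on the first $k$ positions, and $u'$ is supported on position $k+1$. Smoothness gives $\|u''\|\le\Lambda\beta\sqrt D$.

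For a query of type $\tau\in\{\theta,W\}$, draw independent coins $\chi\sim\mathrm{Bernoulli}(p_\tau)$ and $\chi'\sim\mathrm{Bernoulli}(p')$. Return the chain-rule expression for $\nabla_\tau F_n$, with $\nabla\Phi_n(\xi)$ replaced by
$$u+\frac\chi{p_\tau}u'+\frac{\chi'}{p'}u''. \tag{9}$$
Only the positions of type $\tau$ affect the answer. Set
$$p'=\frac1{16NK},\qquad\frac1{p_\theta}=1+\frac{\bar\sigma^2}{2\cdot17^2},\qquad\frac1{p_W}=\begin{cases}1+\bar\sigma^2/(2\alpha^2),&m=1,\\1,&m\ge3.\end{cases}$$
Choose $\beta$ so that $\Lambda^2\beta^2D/p'\le\bar\sigma^2/2$. The oracle is unbiased. By Lemma B.1, its variance is at most $\bar\sigma^2$.

**Lemma B.4.** *Suppose one of the following holds:*

1. *$p_\theta K_\theta\le I/4$;*
2. *$p_WK_W\le Im/4$;*
3. *the instance is split, $m\ge3$, and $R<I(m-1)/2$.*

*Then, for sufficiently large $d$, every algorithm with this budget has $|x_I(\hat\theta)|<1$ with probability at least $5/8$. The probability is over the hosts, the coins and the algorithm's randomness.*

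*Proof.* Assign coins in advance to each pair of a device and a query index. We define an ideal run in which each device has a *level*, initially zero.

When a device at level $k_0$ makes a query, the ideal oracle sets the entries of $\xi$ after position $k_0$ to zero and evaluates (9) with $\chi'=0$. The level rises by one if position $k_0+1$ has the queried type and $\chi u'$ is nonzero there. At each communication, all levels are replaced by their maximum. The output is assigned the final level.

*The two runs usually agree.* Call a query or the output *harmless* if its chain coordinates beyond the current level have absolute value at most $\beta$. If all ideal queries are harmless and all coins $\chi'$ are zero, the real and ideal runs coincide.

An ideal answer that leaves a device at level $k_0$ uses only the first $k_0$ hosts. By induction, the event that a specified query occurs at level $k_0$, and the query itself on that event, depend only on these hosts, the coins and the algorithm's randomness. Conditionally on these, each later host is uniform over at least $d-D$ coordinates.

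A vector in the range of $\rho$ has at most $(17r/\beta)^2$ entries of absolute value above $\beta$. So the probability that some ideal query or the output is not harmless is at most
$$(NK+1)\,\frac{D(17r/\beta)^2}{d-D}.$$
For large $d$ this is at most $1/16$. The probability that some $\chi'$ is nonzero is also at most $1/16$.

*The ideal run is slow.* Reaching level $D$ requires $I$ $\theta$-queries and $Im$ $W$-queries with $\chi=1$. The expected number of such queries of type $\tau$ is at most $p_\tau K_\tau$. In cases 1 and 2, Markov's inequality bounds the probability of reaching level $D$ by $1/4$.

In case 3, any three consecutive edges of the chain include two adjacent edges of one block, and these have opposite parity. By Lemma B.1, no device crosses both in one round. The maximum level thus crosses at most two of the $I(m-1)$ edges per round, and never reaches $D$.

With probability at least $3/4-1/8$, the runs agree, the output is harmless, and its level is below $D$. Then $|x_I(\hat\theta)|\le\beta<1$. ∎

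### B.4. Proof of Theorem 3.1(a)

Set
$$\lambda=\frac{2\Lambda}\kappa,\qquad I=\Big\lfloor\frac T{16\Lambda^2}\Big\rfloor,\qquad\bar\sigma=\frac\sigma{4\epsilon},\qquad s_0=\frac{4\Lambda\epsilon}L.$$
Replace $F_n$ by $(Ls_0^2/\Lambda)F_n(\cdot/s_0)$, and rescale the oracle accordingly. Gradients and $\mathcal G$ are multiplied by $4\epsilon$, and (A1) and (A2) hold. The unit box corresponds to $b_0=1/s_0\ge3$. Also $I\ge cT$ and $c\omega\le\bar\omega\le\omega$.

Under any condition of Lemma B.4, Lemma B.3 gives $\mathbb E\|\mathcal G(\hat\theta)\|^2\ge\frac58(2\epsilon)^2>\epsilon^2$. This then holds for some fixed choice of hosts. So a sufficient budget violates these conditions on every instance that satisfies (A3). It remains to choose the parameters.

*Noise terms.* Take identical devices, $m=\ell=1$ and $E=16/\bar\omega$. Then (7) holds and $\alpha^2=16\lambda/\bar\omega$. We obtain
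$$K_W>\frac I{4p_W}\ge\frac{cT\omega\kappa\sigma^2}{\epsilon^2},\qquad K_\theta>\frac I{4p_\theta}\ge cT\Big(1+\frac{\sigma^2}{\epsilon^2}\Big).$$

*Rounds and the remaining query term.* For $s\in(0,1]$ with $s\sqrt{\bar\omega/\lambda}\ge4$, put $t=\max\{1,s\sqrt{\bar\omega}\}$ and
$$E=\frac{16t^2}{\bar\omega},\qquad\ell=\Big\lfloor\frac{\min\{1,s\sqrt{\bar\omega}\}}{\sqrt\lambda}\Big\rfloor,\qquad m=1+\lfloor\ell\log_4(2t)\rfloor.$$
Then $\ell\ge4$ and $m\ge3$. Condition (7) follows from $t\le\sqrt{\bar\omega}$ and $(1-1/\ell)^\ell\ge1/4$. Moreover,
$$\ell\sqrt{\lambda E}\le4s,\qquad m-1\ge c\sqrt\kappa\log(1+s\sqrt\omega).$$

Identical devices and $s=1$ give $K_W>Im/4\ge cT\sqrt\kappa\log(1+\omega)$. Averaging this with the noise bound gives the stated bound on $K_W$.

For rounds, take the split version and $s=\min\{1,\zeta/(240\epsilon)\}$. The rescaled heterogeneity is at most $240s\epsilon\le\zeta$, so (A3) holds. The hypotheses $\zeta\ge C\epsilon/\sqrt{\omega\kappa}$ and $\kappa\ge C$ ensure $s\sqrt{\bar\omega/\lambda}\ge4$. Hence $R\ge I(m-1)/2\ge cR_\star$. ∎

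## C. Proof of Theorem 3.2

Take $m=\ell=1$, $\bar\omega=1/\lambda$ and $E=16\lambda$, so that $\nu=1$ and $\alpha=4\lambda$. Give every device the function $F=\Phi+\frac\lambda2\|y\|^2$, with $(\theta,W)=(x,y)$. There is no embedding and no constraint.

Use the oracle (9) with $\beta=0$ and $p_\theta=1$, and with $p_W$ as before. Then $u''=0$ and the $\theta$-gradients are exact. Rescale as in Section B.4. In normalized units, the weight step size is at most $1/\Lambda$.

We first show that all iterates remain in the orthant $\{x\ge0,\ y\ge0\}$.

*Steps on $x$.* If $x_i\in[1,2]$, then $\partial_{x_i}F\le-1$. Otherwise $\Gamma'(x_i)=0$, and on the orthant
$$\partial_{x_i}F=\varphi'(x_i)-w_i(x)\psi'(x_i)\psi(y^i)\le0.$$
So these steps never decrease a coordinate.

*Steps on $y$.* At $y^i=0$ we have $\partial_{y^i}F=-w_i(x)(\alpha+\psi(x_i))\le0$. Smoothness then gives $\partial_{y^i}F\le\Lambda y^i$ on the orthant. The oracle alters a derivative only at a zero coordinate, and only by a nonnegative factor. Its answers satisfy the same inequality, so a step of size at most $1/\Lambda$ keeps $y^i\ge0$.

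Averaging also preserves the orthant.

By Lemma B.1, the last position that has ever been nonzero on any device advances by at most one per step. It reaches a new $y$-coordinate only through a $W$-query with $\chi=1$. Making $x_I$ nonzero therefore requires $I$ such queries.

If $K_W\le I/(4p_W)$, Markov's inequality shows that with probability at least $3/4$ all iterates have $x_I=0$. Their convex combinations then satisfy $x\ge0$ and $x_I=0$. By Lemma B.2, each has rescaled gradient norm at least $4\epsilon$. Finally, $I/(4p_W)\ge cT\kappa^2\sigma^2/\epsilon^2$. ∎
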